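\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\mts}{\texttt{MixTS}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Regret Analysis of Thompson Sampling with a Mixture Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \mts, which is Thompson sampling with a mixture prior, in a linear bandit with $L$ Gaussian components. The main theorem of \citet{hong22} bounds its $n$-round Bayes regret by the cost of learning within one component, plus $2\sigma\sqrt{Ln\log n}$ and a poly-logarithmic remainder. We give a short, self-contained proof of this theorem, constants included. The proof uses no confidence sets, tail bounds, or truncation. It handles the unknown component with one exponential martingale and Jensen's inequality. The original proof is known to have gaps, and to our knowledge ours is the first complete one. Our bound is also slightly stronger, because it improves when the mixture weights are uneven.
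\end{abstract}

\section{INTRODUCTION}

\emph{Thompson sampling (TS)} explores by acting optimally for a model drawn from the posterior \citep{thompson33,russo14}. When tasks come in $L$ types, the natural prior is a \emph{mixture}, whose components are indexed by an unobserved \emph{latent state}. \citet{hong22} named the resulting algorithm \mts. Their main result, Theorem~1 of their paper, concerns a $d$-dimensional linear bandit with Gaussian components and noise variance $\sigma^2$. It states that the $n$-round Bayes regret satisfies
\begin{equation}
\label{eq:target}
\BR(n)\le 6\sigma d\sqrt{c_1 n\log(dn)}+2\sigma\sqrt{Ln\log n}+c_2\,.
\end{equation}
Here $c_1$, defined in \eqref{eq:c1}, vanishes as the components become narrow, and $c_2$ is poly-logarithmic in $n$. The difficult term is the second. It says that the leading cost of not knowing the latent state is that of an $L$-armed bandit, in any dimension.

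The original proof builds confidence sets for both the parameters and the latent state, and truncates the unbounded regret of each round. \citet{sandberg26a} showed that the steps involving the truncation are invalid. Their repaired analysis, for Gaussian processes on finitely many arms, keeps the confidence sets and has a term of order $L\sqrt n$. It therefore does not recover \eqref{eq:target}.

In this work, we prove \eqref{eq:target} without this machinery. The idea is as follows. If a latent state is the true one, its prediction errors are conditionally centered Gaussians, so their exponential martingale has mean one. TS samples the latent state from its posterior, so the martingale of the \emph{sampled} state also has mean one in each round. The martingale of a state stops moving after the last round in which that state is sampled. Hence, apart from that last step, its final value is at most a sum of $n$ terms with mean at most one. Taking logarithms gives the $\sqrt{Ln\log n}$ term.

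Our contributions are these. First, we turn this idea into Lemma~\ref{lem:key}. The rest of the proof consists of the Cauchy--Schwarz inequality and two textbook estimates, which we also prove. Second, the same proof removes $\sqrt{\log(dn)}$ from the first term of \eqref{eq:target} and replaces $L$ in the second by an effective number of components. Finally, we explain why we do not reprove the companion bound of \citet{hong22} for reinforcement learning (RL): its dependence on the horizon is too small to be correct.

\section{SETTING}
\label{sec:setting}

We use the linear bandit model of \citet{hong22}. We write $[n]=\{1,\dots,n\}$ and $\|a\|_\Sigma^2=a^\top\Sigma a$.

A latent state $S_*$ is drawn from a distribution $P_0$ on a set $\mathcal S$ of size $L$. Given $S_*=s$, the \emph{model parameters} $\theta_*\in\mathbb R^d$ are drawn from $\mathcal N(\theta_{0,s},\Sigma_{0,s})$, where $\|\theta_{0,s}\|_2\le1$ and $\Sigma_{0,s}$ is positive definite. In round $t\in[n]$, the agent chooses $A_t$ from a compact \emph{action set} $\mathcal A_t\subseteq\{a\in\mathbb R^d:\|a\|_2\le\kappa\}$ and receives
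\[
Y_t=A_t^\top\theta_*+\eta_t\,.
\]
The noise $\eta_t\sim\mathcal N(0,\sigma^2)$ is independent of everything drawn before it. The set $\mathcal A_t$ may depend on $t$ and on past observations. Independent random contexts are covered by conditioning on them. The \emph{Bayes regret} is
\[
\BR(n)=\E{\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}a^\top\theta_*-A_t^\top\theta_*\Big)}.
\]
The widths of the components enter through $\lambda=\max_{s}\lambda_{\max}(\Sigma_{0,s})$ and
\begin{equation}
\label{eq:c1}
c_1=\left(1+\frac{\kappa^2\lambda}{\sigma^2}\right)\log\left(1+\frac{\kappa^2\lambda n}{\sigma^2d}\right).
\end{equation}

\section{ALGORITHM}
\label{sec:algorithm}

In round $t$, \mts{} uses fresh randomness to draw $(S_t,\theta_t)$ from the posterior of $(S_*,\theta_*)$. It then plays $A_t\in\arg\max_{a\in\mathcal A_t}a^\top\theta_t$, with ties broken by a fixed measurable rule.

We include the agent's samples in the \emph{history} $H_t=(S_\ell,\theta_\ell,A_\ell,Y_\ell)_{\ell<t}$. This does not change the posterior, since the distribution of each sample given the preceding history does not depend on $(S_*,\theta_*)$. The analysis needs two facts. The first is the definition of the algorithm and the second is Gaussian conjugacy.
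\begin{itemize}
\item[(F1)] Given $H_t$, the pairs $(S_t,\theta_t)$ and $(S_*,\theta_*)$ are independent and identically distributed.
\item[(F2)] Given $H_t$ and $S_*=s$, we have $\theta_*\sim\mathcal N(\bar\theta_{t,s},\Sigma_{t,s})$, where
\[
\Sigma_{t,s}^{-1}=\Sigma_{0,s}^{-1}+\sigma^{-2}\sum_{\ell<t}A_\ell A_\ell^\top\,,\qquad
\bar\theta_{t,s}=\Sigma_{t,s}\Big(\Sigma_{0,s}^{-1}\theta_{0,s}+\sigma^{-2}\sum_{\ell<t}A_\ell Y_\ell\Big).
\]
\end{itemize}

\section{BAYES REGRET ANALYSIS}
\label{sec:analysis}

Section~\ref{sec:outline} splits the regret in two and gives the complete argument for the part due to the latent state. Section~\ref{sec:linear} states the resulting bound, and Section~\ref{sec:discussion} compares it with earlier analyses.

\subsection{Analysis Outline and Key Lemma}
\label{sec:outline}

For the sampled latent state, define its prediction error, its posterior variance, and its largest noise-free error by
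\[
X_t=A_t^\top\bar\theta_{t,S_t}-Y_t\,,\qquad
U_t=\|A_t\|_{\Sigma_{t,S_t}}^2\,,\qquad
D=\max_{t\in[n]}\big|A_t^\top(\bar\theta_{t,S_t}-\theta_*)\big|\,.
\]
These are integrable by Lemmas~\ref{lem:potential} and~\ref{lem:max} in Appendix~\ref{app:lemmas}. By (F1), the optimal mean reward in round $t$ has the same expectation as $A_t^\top\theta_t$. Since also $\E{A_t^\top\theta_*}=\E{Y_t}$,
\begin{equation}
\label{eq:split}
\BR(n)=\E{\sum_{t=1}^nA_t^\top(\theta_t-\bar\theta_{t,S_t})}+\sum_{s\in\mathcal S}\E{G(s)},
\qquad G(s)=\sum_{t=1}^n\ind{S_t=s}X_t\,.
\end{equation}
The first term is present even when $L=1$, and Cauchy--Schwarz bounds it. The next lemma bounds the second.

\begin{lemma}
\label{lem:key}
For $s\in\mathcal S$, let $v(s)=\E{\sum_{t=1}^n\ind{S_t=s}(\sigma^2+U_t)}$. Then
\[
\E{G(s)}\le\sqrt{2v(s)\log(n+1)}+\E{D}.
\]
\end{lemma}

\begin{proof}
Fix $s$ and $\gamma>0$. For $t\in[n+1]$, define the following function of $H_t$:
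\[
M_t=\exp\left(\sum_{\ell<t}\ind{S_\ell=s}\Big(\gamma X_\ell-\frac{\gamma^2}{2}(\sigma^2+U_\ell)\Big)\right).
\]

\noindent\textbf{Step 1.} Compute the mean of $M_t$ on the event that $s$ is sampled. Condition on $(H_t,S_t,\theta_t)$ and on $S_*=s$. This fixes $A_t$ and $U_t$. By (F1) and (F2), it leaves $\theta_*\sim\mathcal N(\bar\theta_{t,s},\Sigma_{t,s})$. If $S_t=s$, then $X_t\sim\mathcal N(0,\sigma^2+U_t)$, so $M_{t+1}/M_t$ has conditional mean one. If $S_t\ne s$, this ratio equals one. Thus $\E{\ind{S_*=s}M_t}$ does not depend on $t$. Since $M_t$ is a function of $H_t$ and $M_1=1$, (F1) gives
\begin{equation}
\label{eq:mean}
\E{\ind{S_t=s}M_t}=\E{\ind{S_*=s}M_t}=P_0(s)\le1\,.
\end{equation}

\noindent\textbf{Step 2.} Bound $M_{n+1}$ on every sample path. Let $\xi_t=\exp(-\gamma\eta_t-\gamma^2\sigma^2/2)$. If $s$ is never sampled, then $M_{n+1}=1$. Otherwise, let $\tau$ be the last round in which it is sampled. Since $X_\tau\le D-\eta_\tau$ and $U_\tau\ge0$, we have $M_{n+1}=M_{\tau+1}\le e^{\gamma D}M_\tau\xi_\tau$. In both cases,
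\begin{equation}
\label{eq:path}
e^{-\gamma D}M_{n+1}\le1+\sum_{t=1}^n\ind{S_t=s}M_t\,\xi_t\,.
\end{equation}

\noindent\textbf{Step 3.} Take expectations. Each $\xi_t$ has mean one and is independent of $(H_t,S_t)$. By \eqref{eq:mean}, the right side of \eqref{eq:path} has mean at most $n+1$. Jensen's inequality then yields
\[
\gamma\,\E{G(s)}-\frac{\gamma^2}{2}v(s)-\gamma\,\E{D}
=\E{\log\big(e^{-\gamma D}M_{n+1}\big)}\le\log(n+1)\,.
\]
So $\E{G(s)}\le\gamma v(s)/2+\log(n+1)/\gamma+\E{D}$, and the infimum over $\gamma>0$ is the claimed bound.
\end{proof}

\subsection{Linear Bandits}
\label{sec:linear}

It remains to sum Lemma~\ref{lem:key} over $s$ and insert the usual estimates of $\sum_tU_t$ and $\E{D}$. Appendix~\ref{app:theorem} does this and obtains the following bound.

\begin{theorem}
\label{thm:main}
Let $L_0=\big(\sum_{s\in\mathcal S}\sqrt{P_0(s)}\big)^2$. For every $n\ge1$, \mts{} satisfies
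\[
\BR(n)\le\sigma d\sqrt{c_1n}+\sigma\sqrt{2L_0\,n\log(n+1)}+c_2\,,
\]
where $c_1$ is given by \eqref{eq:c1} and
\[
c_2=\sigma\sqrt{2Ldc_1\log(n+1)}+2L\kappa\Big(1+\sqrt{2\lambda d\log(2dn)}\Big).
\]
\end{theorem}

This implies \eqref{eq:target}. Indeed, $c_2$ is poly-logarithmic in $n$, Cauchy--Schwarz gives $L_0\le L$, and for $n\ge2$ we have $1\le6\sqrt{\log(dn)}$ and $\log(n+1)\le2\log n$. The theorem of \citet{hong22} leaves $c_2$ unspecified, but their appendix ends with an explicit value. Appendix~\ref{app:constants} checks that \eqref{eq:target} holds with that value too, for all $n\ge1$.

\subsection{Discussion}
\label{sec:discussion}

The original analysis uses a truncation event for $\theta_*$, two families of confidence ellipsoids, and a Gaussian tail integral. It also uses confidence sets of latent states, justified by Azuma's inequality and a union bound over states and visit counts. None of these appears here, for two reasons. First, given the true latent state, the parameter uncertainty and the noise add up to one centered Gaussian, so they need no separate control. Second, we apply (F1) to the martingale itself, and not to the indicator of a confidence set. There is then no failure event on which an unbounded regret must be controlled, and so nothing to truncate.

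The last round $\tau$ is not a stopping time, and estimates for fixed rounds do not carry over to it. This has caused errors in related analyses \citep{sandberg26b}. We use $\tau$ only to derive the pathwise inequality \eqref{eq:path}, in which it no longer appears.

\citet{hong22} left open how to make their bound depend on the latent state prior. Theorem~\ref{thm:main} does this in the $\sqrt n$ term. For example, if $P_0(s)\propto4^{-s}$ on $[L]$, then $L_0<3$ for every $L$. The remainder $c_2$ is still linear in $L$, as is theirs.

\section{FINITE-HORIZON RL}
\label{sec:rl}

This section is independent of the proof above. Theorem~2 of \citet{hong22} is an analogue of \eqref{eq:target} for tabular Markov decision processes (MDPs) with states $\mathcal X$, actions $\mathcal A$, horizon $h$, and beta and Dirichlet components. We do not prove it, because with the remainder from their appendix it is false. As the prior pseudo-counts grow with $n$ and $h$ fixed, that bound tends to
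\begin{equation}
\label{eq:rl}
\sqrt{Lhn\log n}+2|\mathcal X||\mathcal A|h^2+3Lh\,.
\end{equation}

Take $\mathcal S=\mathcal A=\{1,2\}$, a uniform $P_0$, and $\varepsilon=1/(8\sqrt n)$. The MDP has a start state and two absorbing states. One absorbing state pays $1$ per step, and all other rewards are $0$. Under latent state $s$, the first action $a$ leads to the paying state with probability $1/2+\varepsilon$ if $a=s$ and $1/2-\varepsilon$ if $a\ne s$. Otherwise it leads to the other absorbing state.

For any agent, the Kullback--Leibler divergence between the laws of the history under the two latent states is at most $2n\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16n\varepsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So in each episode the first action is wrong with probability at least $1/4$. A wrong action costs $2\varepsilon(h-1)$, and hence $\BR(n)\ge(h-1)\sqrt n/16$.

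Beta and Dirichlet priors with growing pseudo-counts can be made to concentrate on these two MDPs. Coupling the $nh$ rewards and transitions shows that the Bayes regret converges in this limit, uniformly over agents. So \eqref{eq:rl} would have to be at least $(h-1)\sqrt n/16$. For $n=h^4$, the former is $\mathcal O(h^{5/2}\sqrt{\log h})$ and the latter is of order $h^3$, a contradiction for large $h$. The original proof treats the return of an episode as $h/4$-sub-Gaussian, whereas here its variance is of order $h^2$.

\section{RELATED WORK}
\label{sec:related}

\textbf{Mixture priors and latent bandits.}
The decomposition \eqref{eq:split} is from \citet{hong22}. So are the ideas of accumulating prediction errors by latent state and of isolating the last round of each state, which build on \citet{hong20}. The closest later work is \citet{sandberg26a}, who repair the confidence set argument by making the sets uniform in time. They bound the last error of a state by a maximum over all rounds, as we do with $D$. Our new step is to replace the confidence sets by \eqref{eq:mean} and \eqref{eq:path}.

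\textbf{Thompson sampling.}
Exchanging the sampled and true models given the history is the basic device of \citet{russo14}. Second moments take the place of confidence sets in \citet{russo16}, \citet{kalkanli20}, and \citet{hamidi21}, and we treat the first term of \eqref{eq:split} in that spirit. \citet{zhu26} sharpen the dependence on the width of a single Gaussian prior. These results do not imply \eqref{eq:target}, which for narrow components has a leading term that is free of $d$ and proportional to $\sigma$. Sums of square roots of prior probabilities, as in $L_0$, also arise in analyses based on Tsallis entropy \citep{zimmert19,bubeck19}.

\textbf{Martingale methods.}
\citet{liu16} analyze TS with two candidate models through a different martingale, the reciprocal posterior probability of the true model. Bounding one exponential by a sum of exponentials and applying Jensen's inequality is the classical proof of the sub-Gaussian maximal inequality \citep[Section~2.5]{boucheron13}. Steps~2 and~3 adapt that argument.

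\section{CONCLUSIONS}

The linear bandit regret bound for \mts{} follows from one exponential martingale, evaluated at the sampled latent state, and standard Gaussian estimates. The proof avoids the steps that failed in the original analysis, and its bound reflects the mixture weights. Two natural next questions are whether the logarithm in the $\sqrt{L_0n}$ term can be removed, and what the right bound is in finite-horizon RL.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Boucheron et~al.(2013)]{boucheron13}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Bubeck and Sellke(2019)]{bubeck19}
S.~Bubeck and M.~Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.

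\bibitem[Hamidi and Bayati(2021)]{hamidi21}
N.~Hamidi and M.~Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987, 2021.

\bibitem[Hong et~al.(2020)]{hong20}
J.~Hong, B.~Kveton, M.~Zaheer, Y.~Chow, A.~Ahmed, and C.~Boutilier. Latent bandits revisited. In \emph{NeurIPS}, 2020.

\bibitem[Hong et~al.(2022)]{hong22}
J.~Hong, B.~Kveton, M.~Zaheer, M.~Ghavamzadeh, and C.~Boutilier. Thompson sampling with a mixture prior. In \emph{AISTATS}, PMLR 151:7565--7586, 2022. arXiv:2106.05608.

\bibitem[Kalkanl{\i} and \"Ozg\"ur(2020)]{kalkanli20}
C.~Kalkanl{\i} and A.~\"Ozg\"ur. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. In \emph{ISIT}, 2020.

\bibitem[Liu and Li(2016)]{liu16}
C.-Y.~Liu and L.~Li. On the prior sensitivity of Thompson sampling. In \emph{ALT}, 2016.

\bibitem[Russo and Van~Roy(2014)]{russo14}
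D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[Russo and Van~Roy(2016)]{russo16}
D.~Russo and B.~Van~Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Sandberg and Haghir~Chehreghani(2026a)]{sandberg26a}
J.~Sandberg and M.~Haghir~Chehreghani. Adaptive prior selection in Gaussian process bandits with Thompson sampling. arXiv:2502.01226, revised version, 2026a.

\bibitem[Sandberg and Haghir~Chehreghani(2026b)]{sandberg26b}
J.~Sandberg and M.~Haghir~Chehreghani. Comments on ``Surrogate modeling for Bayesian optimization beyond a single Gaussian process''. arXiv:2611.37423, 2026b.

\bibitem[Thompson(1933)]{thompson33}
W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 25, 1933.

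\bibitem[Zhu et~al.(2026)]{zhu26}
Y.~Zhu, J.~C.~Duchi, and B.~Van~Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

\bibitem[Zimmert and Lattimore(2019)]{zimmert19}
J.~Zimmert and T.~Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Linear Bandit Proofs}

\subsection{Useful Lemmas}
\label{app:lemmas}

The first lemma is the elliptical potential bound \citep[see][]{abbasi11}. The second is an instance of the sub-Gaussian maximal inequality.

\begin{lemma}
\label{lem:potential}
On every sample path, $\sum_{t=1}^nU_t\le\sigma^2dc_1$.
\end{lemma}

\begin{proof}
Let $\rho=\kappa^2\lambda/\sigma^2$, $W_t=I+\lambda\sigma^{-2}\sum_{\ell<t}A_\ell A_\ell^\top$, and $x_t=\lambda\sigma^{-2}\|A_t\|_{W_t^{-1}}^2\in[0,\rho]$. For every $s$, we have $\Sigma_{0,s}^{-1}\succeq\lambda^{-1}I$ and thus $\Sigma_{t,s}\preceq\lambda W_t^{-1}$. Using $\log(1+x)\ge x/(1+x)$,
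\[
U_t\le\sigma^2x_t\le\sigma^2(1+\rho)\log(1+x_t)\,.
\]
The matrix determinant lemma gives $\det W_{t+1}=(1+x_t)\det W_t$. So $\sum_t\log(1+x_t)=\log\det W_{n+1}$. This is at most $d\log(1+\rho n/d)$ by the AM--GM inequality, because the trace of $W_{n+1}$ is at most $d+\rho n$.
\end{proof}

\begin{lemma}
\label{lem:max}
$\E{D}\le2\kappa\big(1+\sqrt{2\lambda d\log(2dn)}\big)$.
\end{lemma}

\begin{proof}
Let $Z_*=\theta_*-\theta_{0,S_*}$ and $Z_t=\bar\theta_{t,S_t}-\theta_{0,S_t}$, with entries $Z_{*,i}$ and $Z_{t,i}$. The triangle inequality gives
\[
D\le\kappa\Big(2+\|Z_*\|_2+\sqrt d\,\max_{t,i}|Z_{t,i}|\Big).
\]
By (F1) and (F2), $Z_t$ has the same distribution as $\E{Z_*\mid H_t,S_*}$. Jensen's inequality therefore gives $\E{e^{\gamma Z_{t,i}}}\le\E{e^{\gamma Z_{*,i}}}\le e^{\lambda\gamma^2/2}$ for all real $\gamma$. Applying it again, for $\gamma>0$,
\[
\E{\max_{t,i}|Z_{t,i}|}\le\frac1\gamma\log\sum_{t,i}\E{e^{\gamma Z_{t,i}}+e^{-\gamma Z_{t,i}}}\le\frac{\log(2dn)}{\gamma}+\frac{\lambda\gamma}{2}\,.
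\]
The best $\gamma$ makes this $\sqrt{2\lambda\log(2dn)}$. Finally, $\E{\|Z_*\|_2}\le\sqrt{\lambda d}\le\sqrt{2\lambda d\log(2dn)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\textbf{Step 1.} Consider the first term of \eqref{eq:split}. Given $H_t$ and $S_t$, the vector $\theta_t-\bar\theta_{t,S_t}$ is $\mathcal N(0,\Sigma_{t,S_t})$, so its squared $\Sigma_{t,S_t}^{-1}$-norm has mean $d$. By Cauchy--Schwarz and Lemma~\ref{lem:potential},
\[
\E{\sum_{t=1}^nA_t^\top(\theta_t-\bar\theta_{t,S_t})}
\le\E{\sum_{t=1}^n\sqrt{U_t}\,\|\theta_t-\bar\theta_{t,S_t}\|_{\Sigma_{t,S_t}^{-1}}}
\le\sqrt{\sigma^2dc_1}\,\sqrt{nd}=\sigma d\sqrt{c_1n}\,.
\]

\noindent\textbf{Step 2.} Consider the second term. By (F1), $\mathbb P(S_t=s)=P_0(s)$. Hence $v(s)=\sigma^2nP_0(s)+u(s)$, where $u(s)=\E{\sum_t\ind{S_t=s}U_t}$. Lemma~\ref{lem:potential} gives $\sum_su(s)\le\sigma^2dc_1$, so by Cauchy--Schwarz,
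\[
\sum_{s\in\mathcal S}\sqrt{v(s)}\le\sigma\sqrt n\sum_{s\in\mathcal S}\sqrt{P_0(s)}+\sum_{s\in\mathcal S}\sqrt{u(s)}\le\sigma\sqrt{L_0n}+\sigma\sqrt{Ldc_1}\,.
\]
Lemmas~\ref{lem:key} and~\ref{lem:max} now give $\sum_s\E{G(s)}\le\sigma\sqrt{2L_0n\log(n+1)}+c_2$. Adding the two steps proves the theorem. \qed

\subsection{Comparison with the Original Remainder}
\label{app:constants}

This comparison is not needed for Theorem~\ref{thm:main}. Let $B=\sigma d\sqrt{c_1n\log(dn)}$. The last display in the proof of \citet{hong22} is the following explicit form of \eqref{eq:target}:
\[
\BR(n)\le4B+2\sigma\sqrt{Ln\log n}+c_2'\,,\qquad
c_2'=3L\kappa\sqrt{2\lambda d\log(dn)}+\kappa\sqrt{2\lambda d/\pi}+4L\kappa\,.
\]
We verify it for all $n\ge1$.

Suppose that $n>L$, so $n\ge2$. In Theorem~\ref{thm:main}, the terms $\sigma d\sqrt{c_1n}$ and $\sigma\sqrt{2Ldc_1\log(n+1)}$ are each at most $2B$. The term with $L_0$ is at most $2\sigma\sqrt{Ln\log n}$. The last term is at most $c_2'$, because $\log(2dn)\le2\log(dn)$ and $2\sqrt2<3$.

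Suppose that $n\le L$. The regret of a round is at most $2\kappa\|\theta_*\|_2$, so $\BR(n)\le2L\kappa(1+\sqrt{\lambda d})$. This is at most $c_2'$ when $dn\ge2$. When $d=n=1$, the action $A_1$ is independent of the centered variable $Z_*=\theta_*-\theta_{0,S_*}$. Therefore $\BR(1)\le2\kappa+\kappa\,\E{|Z_*|}\le2\kappa+\kappa\sqrt{2\lambda/\pi}\le c_2'$.

\end{document}
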